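# A factorial gap and the cost of prescribed opinion clusters in trust–mistrust networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a trust–mistrust network contains a spanning tree and that its root agents form two hostile camps. Xia, Cao and Johansson showed that DeGroot-type averaging drives the roots to opposite values $\pm C$ and the other agents into the interval between them. We study how much more can be said when $C\ne0$. For fixed graphs with $N\ge4$ agents and a given bound on the ratios of the weights, we find the exact smallest nonzero distance from a limiting opinion to $\pm C$. For weights $\pm1$ it is asymptotic to $6|C|/N!$. Conversely, $n+O(\log n)$ agents with weights $\pm1$ can produce any opinion $pC/q$ with $|p|\le q\le n!$. With these weights, the worst-case number of agents needed for $k$ prescribed opinions with denominator $q\ge3$ has order $k+\sqrt{k\log q}+\log q/\log\log q$. Finally, consider discrete-time switching with fixed root camps, uniform joint connectivity and finitely many rational weights. Here every convergent opinion tends to a rational multiple of $C$, and five agents can produce every such multiple in the interval.

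## I. Introduction

Structural balance explains how a group with friendly and hostile ties splits into two camps. Altafini [2] gave it a dynamical form, in which each agent averages the opinions of those it trusts with the negated opinions of those it mistrusts. In a strongly connected network, all limiting opinions then have the same modulus.

Xia, Cao and Johansson [1] found that more clusters appear when the network only contains a spanning tree. If the roots are structurally balanced and have a hostile tie, they polarize, and the other agents settle between the poles. Related results appear in [3], [4]. With unrestricted real weights this conclusion cannot be sharpened, because three agents already produce any intermediate value [5, Example 1]. The clustering in [1], however, is first exhibited with weights $\pm1$, where the signed graph alone creates it. We ask which clusters a signed graph can create, and how large it must be.

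The closest earlier work concerns random walks. Zhou, Chen and Bruck [6], building on Knuth and Yao [7], realized every probability with denominator at most $2^n$ by $n$ fair binary splitters, and proved this optimal for their model. In our setting this corresponds to about $\log_2q$ agents for each prescribed opinion with denominator $q$. Chan, Kontorovich and Pak [8] solved the analogous problem for effective resistance in planar graphs, up to a constant factor. Aksoy, Chung and Peng [9] showed that the largest ratio of stationary probabilities in a digraph is of factorial size.

We first replace the interval of [1] by its two endpoints and a shorter interval, whose optimal length we compute exactly (Theorem 1). For weights $\pm1$, this shows that denominator $q$ can force $N!\ge q$. We match this lower bound on $N$ up to an additive $O(\log\log q)$, gaining a factor of order $\log\log q$ over the binary construction. We also determine the order of the size needed for any number of clusters (Theorems 2 and 3). Under switching the size restriction disappears, but limits remain rational even when the switching is aperiodic (Theorem 4).

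Section II gives a small example and Section III sets up the model. Sections IV and V treat fixed and time-varying graphs. Section VI illustrates the constructions, and Section VII lists what remains open.

## II. Motivating example

Take five agents and weights $\pm1$. Agents 1 and 2 mistrust each other and have no other neighbors, so their opinions tend to $C$ and $-C$. Agents 3, 4 and 5 all trust agent 1 and mistrust agent 2. In addition:

- agent 3 trusts agent 4;
- agent 4 trusts agents 3 and 5;
- agent 5 trusts agent 3 and mistrusts agent 4.

The limiting opinions satisfy
$$3x_3=2C+x_4,\qquad 4x_4=2C+x_3+x_5,\qquad 4x_5=2C+x_3-x_4,$$
so $(x_3,x_4,x_5)=(22,20,12)\,C/23$.

We will see that no fixed five-agent network of this kind has an opinion strictly between $22C/23$ and $C$. For six, seven and eight agents, the number 23 becomes 131, 891 and 7011. A few agents can therefore generate large denominators. The harder question is whether they can generate every prescribed fraction of comparable size.

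## III. Problem formulation

The agents $1,\dots,N$ are the vertices of a directed signed graph without self-loops or multiple edges. An edge from $j$ to $i$ has a weight $a_{ij}\neq0$, positive if $i$ trusts $j$ and negative if $i$ mistrusts $j$. The set of such $j$ is the neighbor set $\mathcal N_i$. Opinions obey either
$$x_i(t+1)=\frac{a_{ii}x_i(t)+\sum_{j\in\mathcal N_i}a_{ij}x_j(t)}{a_{ii}+\sum_{j\in\mathcal N_i}|a_{ij}|},\tag{1}$$
where $a_{ii}>0$, or
$$\dot x_i=-\sum_{j\in\mathcal N_i}|a_{ij}|\bigl(x_i-\operatorname{sgn}(a_{ij})x_j\bigr).\tag{2}$$
The network has *unit weights* if all edge weights are $\pm1$ and all $a_{ii}$ equal 1. A *root* is an agent with a directed path to every other agent. The remaining agents are *followers*.

**Definition 1.** A network is *admissible* if its roots split into two nonempty camps, with positive edges inside each camp and negative edges between the camps. We take agent 1 to be a root.

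By [1, Theorems 2 and 7], the solutions of (1) and (2) converge on an admissible network. The camp of agent 1 tends to a value $C$, which is nonzero for almost all initial states. The other camp tends to $-C$, and all limits lie in $[-|C|,|C|]$. For $C\ne0$, we call $\xi_i=\lim_{t\to\infty} x_i(t)/C$ the *final opinion* of agent $i$.

**Lemma 1.** *In an admissible network, $\xi$ is the unique vector that equals $1$ on the camp of agent 1, equals $-1$ on the other camp, and satisfies*
$$\sum_{j\in\mathcal N_i}|a_{ij}|\bigl(\operatorname{sgn}(a_{ij})\xi_j-\xi_i\bigr)=0\quad\text{for every follower } i.\tag{3}$$

*Proof.* Equation (3) is the equilibrium condition of both models. The difference $u$ of two solutions vanishes on the roots. If a follower maximizes $|u_i|$, then by (3) so do all its neighbors. Tracing a path back to a root gives $u=0$. $\square$

Thus $\xi$ does not depend on the initial state, and our results for fixed graphs hold in both discrete and continuous time.

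**Definition 2.** For integers $k\ge1$ and $q\ge2$, let $\nu(k,q)$ be the least $N$ with the following property. For all integers $p_1,\dots,p_k\in[-q,q]$, some admissible unit-weight network with at most $N$ agents has $k$ distinct followers with final opinions $p_1/q,\dots,p_k/q$.

We write $F(q)=\min\{n\ge1:n!\ge q\}$. By Stirling's formula, $F(q)\sim\ln q/\ln\ln q$.

## IV. Fixed graphs

### A. The distance to the poles

For $\kappa\ge1$ and $N\ge4$, put $\pi_r=\prod_{j=3}^r(1+\kappa j)$, with $\pi_2=1$, and
$$D_N(\kappa)=1+2\kappa\sum_{r=2}^{N-3}\pi_r+\kappa\bigl(2+\kappa(N-2)\bigr)\pi_{N-2}.$$
When $\kappa=1$ we have $\pi_r=(r+1)!/6$, so
$$D_N(1)=\frac16\Bigl(N!+2\sum_{r=1}^{N-2}r!\Bigr).\tag{4}$$

**Theorem 1.** *Consider an admissible network with $N\ge4$ agents in which $|a_{ij}|\le\kappa|a_{il}|$ for every follower $i$ and all $j,l\in\mathcal N_i$. Then every agent satisfies*
$$|\xi_i|=1\qquad\text{or}\qquad|\xi_i|\le1-\frac1{D_N(\kappa)}.$$
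*For every $N\ge4$ and $\kappa\ge1$, some such network attains the second bound.*

*Proof.* Put $y_i=1-|\xi_i|$ and, for the proof of the bound, relabel the agents so that $0=y_1=y_2\le\dots\le y_N\le1$. We may assume $y_N>0$. Let $\delta$ be the smallest positive $y_i$.

Choose signs $\sigma_i$ with $\xi_i=\sigma_i|\xi_i|$. For $j\in\mathcal N_i$, let $o_{ij}=y_j$ if $\sigma_i\sigma_ja_{ij}>0$, and $o_{ij}=2-y_j$ otherwise. Then (3) becomes
$$\sum_{j\in\mathcal N_i}|a_{ij}|(o_{ij}-y_i)=0.\tag{5}$$

Let $\eta>0$ be one of the values $y_r$. On a path from a root to an agent with this value, let $i$ be the first agent with $y_i=\eta$. Its predecessor $j'$ has $y_{j'}\neq\eta$. Hence $o_{ij'}\ne\eta$, because $2-y_{j'}=\eta$ would force $y_{j'}=\eta=1$. By (5), some neighbor $j$ has $o_{ij}>\eta$. Every $o_{il}$ smaller than $\eta$ equals $y_l$, so (5) gives
$$0<o_{ij}-\eta\le\kappa\sum_{l\ne j,\ y_l<\eta}(\eta-y_l).\tag{6}$$

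Write $\Delta_r=y_{r+1}-y_r$ and $S_r=\sum_{l\le r}(y_{r+1}-y_l)$, so that $S_r=S_{r-1}+r\Delta_r$. If $0<y_r<y_{r+1}$, apply (6) with $\eta=y_r$. There $o_{ij}\ge y_{r+1}$, and so $\Delta_r\le\kappa S_{r-1}$. In all other cases $\Delta_r\le\delta$. Starting from $\Delta_2\le\delta$ and $S_2\le2\delta$, induction gives
$$\Delta_r\le2\kappa\delta\pi_{r-1},\qquad S_r\le2\delta\pi_r\qquad(3\le r\le N-1).\tag{7}$$

Now apply (6) with $\eta=y_N$, ordering ties so that $i=N$. Since $o_{Nj}>y_N$, we must have $o_{Nj}=2-y_j$. Therefore
$$2-y_j-y_N\le\kappa\bigl(S_{N-1}-(y_N-y_j)\bigr).\tag{8}$$
Using $y_j\le y_{N-1}$ and then (7), we obtain
$$2\le\kappa S_{N-2}+\bigl(1+\kappa(N-2)\bigr)\Delta_{N-1}+2\sum_{r=2}^{N-2}\Delta_r\le2\delta D_N(\kappa).$$
This proves the bound.

For sharpness, let agents 1 and 2 mistrust each other and have no other neighbors. For $i\ge3$, set $a_{i1}=\kappa$, $a_{i2}=-\kappa$ and $a_{ij}=\kappa$ for $3\le j<i$, with the single exception $a_{N,N-1}=-1$. Also set $a_{i,i+1}=1$ for $3\le i<N$.

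Define $y_1=y_2=0$, $y_3=\delta=1/D_N(\kappa)$ and $\Delta_r=\kappa S_{r-1}$ for $3\le r<N$. With $\xi_i=1-y_i$ for $i\ge3$, these relations are the equations (3) of agents $3,\dots,N-1$. They give equality in (7), and hence equality in (8) with $j=N-1$, which is the equation of agent $N$. By Lemma 1, the final opinion of agent 3 is $1-1/D_N(\kappa)$. $\square$

**Remark 1.** A path with nearly all its backward edges also underlies the extremal digraphs of [9]. Here the signs affect the exact constant, through the mistrust edge between the last two followers.

### B. Rulers

All networks constructed in the rest of this section have unit weights and exactly two roots, agents 1 and 2, which mistrust each other. Given a scale $M>0$, call $Y_i=M(1-\xi_i)/2$ the *position* of agent $i$. The roots are at $0$ and $M$. Equation (3) says that the position of a follower is the mean of the contributions of its neighbors. A trusted neighbor $j$ contributes $Y_j$, and a mistrusted one contributes $M-Y_j$.

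To *append* a follower is to add an agent whose neighbors are existing agents. This changes no existing position. Reversing all edge signs of a newly appended follower negates its final opinion. A *copy* of an agent is a follower that trusts that agent and has no other neighbor.

**Definition 3.** An *$s$-ruler of length $M$* is such a network with followers, called *marks*, at integer positions
$$1=R_1<R_2<\dots<R_m<R_{m+1}:=M,\qquad R_{j+1}\le2^sR_j.$$
Here $m$ is the number of marks, and agent 2 plays the role of mark $m+1$.

**Lemma 2.** *For integers $M\ge2$ and $s\ge1$, there is an $s$-ruler of length $M$ with $m=\lceil(\log_2M)/s\rceil$ marks and $m+2^{s+1}-4$ followers.*

*Proof.* Put $B=2^s$ and $R_j=\lceil M/B^{m+1-j}\rceil$. Then $R_1=1$, $R_2\ge2$ and $R_j=\lceil R_{j+1}/B\rceil$. Hence the sequence is strictly increasing, and $e_j=BR_j-R_{j+1}$ lies in $[0,B-1]$.

Include $B-2$ copies of agent 1 and $B-2$ copies of mark 1. Mark 1 trusts mark 2 and $R_2-1$ agents at position $0$. Mark $j\ge2$ trusts mark $j+1$, together with $e_j$ agents at position $1$ and $B-1-e_j$ agents at position $0$. Every follower is reachable from the roots, and the stated positions satisfy (3). Lemma 1 completes the proof. $\square$

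The copies in Lemma 2 supply large in-degrees but add no length. In the next ruler the marks themselves supply the in-degrees, as in Theorem 1, and a small pool of agents controls the length exactly.

**Lemma 3.** *Let $n\ge1$, $s\ge2$ and $M_0\ge1$ be integers with $n+s\le2^s$ and $M_0\le2^sn!$. There is an $s$-ruler with $n+s$ marks and $n+2s$ followers whose length is a multiple of $M_0$.*

*Proof.* The followers are $s$ copies of agent 1 and the marks $u_0,\dots,u_{s-1},z_1,\dots,z_n$. Write $u_s=z_1$, and let $z_{n+1}$ be agent 2. For $0\le j<s$, agent $u_j$ trusts agent 1 and $u_{j+1}$.

Fix digits $e_1,\dots,e_n\in\{0,\dots,2^s-1\}$. Agent $z_i$ trusts:

- the agents $z_1,\dots,z_{i-1}$ and $z_{i+1}$;
- those $u_j$ for which $2^j$ occurs in the binary expansion of $e_i$;
- enough copies of agent 1 to have $i+s$ neighbors in total.

Define integers by
$$Z_1=2^s,\qquad Z_{i+1}=(i+s)Z_i-\sum_{j<i}Z_j-e_i\quad(1\le i\le n).\tag{9}$$
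The inequality $Z_1+\sum_{j<i}Z_j\le Z_i$ holds for $i=1$. If it holds for $i$, then $e_i<Z_1$ gives
$$2Z_i\le(i+s-1)Z_i\le Z_{i+1}\le2^sZ_i,$$
so it holds for $i+1$. On the scale $M=Z_{n+1}$, placing $u_j$ at $2^j$ and $z_i$ at $Z_i$ solves (3). Every choice of digits therefore gives an $s$-ruler.

To choose the digits, define
$$g_n=1,\qquad g_{i-1}=(i+s)g_i-\sum_{j=i+1}^ng_j\quad(i=n,\dots,1).$$
Downward induction gives $\sum_{j>i}g_j\le g_i$ and $(i+s-1)g_i\le g_{i-1}\le2^sg_i$. In particular $g_1\ge n!$. Multiplying (9) by $g_i$ and summing yields
$$\sum_{i=1}^ng_ie_i=\sum_{i=1}^n(g_{i-1}Z_i-g_iZ_{i+1})=2^sg_0-M.\tag{10}$$

Let $E$ be the remainder of $2^sg_0$ modulo $M_0$, so that $0\le E<2^sg_1$. Successive division with remainder by $g_1,\dots,g_n$ writes $E=\sum_i g_ie_i$ with $0\le e_i<2^s$. For these digits, (10) shows that $M_0$ divides $M$. $\square$

The next two lemmas obtain prescribed positions from a ruler. Sharing one table among many targets, and processing all digits one binary place at a time, are ideas from the theory of addition chains [10], [11]. The extra difficulty here is that an agent computes a mean rather than a sum.

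**Lemma 4.** *Let $Q\ge2$ be an integer and $b=\lceil\log_2Q\rceil$. There is a network with $3b$ followers in which any final opinion $1-2Y/Q$, with $Y\in\{0,\dots,Q\}$, can be obtained by appending one follower.*

*Proof.* Take the $1$-ruler of length $Q$ from Lemma 2 and $2b$ copies of agent 1. By sign reversal we may assume $Y\le Q/2$. Write $2bY=dQ+E$ with $0\le E<Q$, so that $d\le b$. Since $R_{j+1}\le2R_j$, the greedy algorithm expresses $E$ as a sum of at most $b$ distinct marks. The new follower trusts these marks, mistrusts $d$ copies, and trusts enough other copies to have $2b$ neighbors. Its position is $Y$. $\square$

The proof of the following lemma is in the Appendix.

**Lemma 5.** *Suppose that a network contains a copy of agent 1 and an $s$-ruler of length $M$ with $m$ marks. Any integer position $Y\in[0,M/(4m)]$ can be obtained by appending $4s$ followers.*

**Proposition 1.** *Suppose that an $s$-ruler has $m$ marks, $f$ followers and length divisible by $2qQ$, for an integer $Q\ge4m$. Then*
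$$\nu(k,q)\le2+f+3\lceil\log_2Q\rceil+k(4s+2).$$

*Proof.* Let $M$ be the length, and attach the network of Lemma 4 to the same roots. The opinion $|p|/q$ corresponds to the integer position $Y=M(q-|p|)/(2q)\le M/2$. Write
$$2Y=Y'M/Q+Y'',\qquad Y'\in\{0,\dots,Q\},\quad 0\le Y''<M/Q.$$
Lemma 4 gives position $Y'M/Q$ with one follower. Since $Y''$ is an integer below $M/(4m)$, Lemma 5 gives position $Y''$ with $4s$ followers. One more follower trusts these two agents and has position $Y$. Reverse its edge signs if $p<0$. Repeat for each of the $k$ targets. $\square$

### C. The number of agents

**Theorem 2.** *There is an absolute constant $c$ such that, for all $k\ge1$ and $q\ge2$, with $\ell=\lceil\log_2(2q)\rceil$,*
$$\max\Bigl\{F(q),\ k+2,\ \sqrt{k\log_3(2q+1)}\Bigr\}\le\nu(k,q)\le F(q)+k+c\min\bigl\{k\log_2\ell,\ \sqrt{k\ell}\bigr\}.$$
*Moreover,*
$$F(q)\le\nu(1,q)\le F(q)+10\lceil\log_2F(q)\rceil+60.\tag{11}$$

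*Proof.* (Lower bounds) With unit weights and at most three agents, all final opinions lie in $\{0,\pm1\}$. The opinion $1-1/q$ therefore requires $N\ge4$. Theorem 1 and (4) then give $q\le D_N(1)\le N!$, so $N\ge F(q)$.

There are at least two roots, so $N\ge k+2$.

For the third bound, append copies of agent 1 until each realizing network has exactly $N=\nu(k,q)$ agents. Give the $k$ designated followers the last $k$ labels, in order. There are $3^{N(N-1)}$ labeled signed graphs and $(2q+1)^k$ targets, and each graph serves at most one target. Hence $3^{N^2}\ge(2q+1)^k$.

(Upper bounds) We distinguish three ranges of $k$.

*Case 1: $k\le\ell/(\log_2\ell)^2$.* Put $n=F(q)$, $s=\lceil\log_2n\rceil+6$ and $Q=2^{s-1}$. Since $s\le n+5$, we have $Q\ge32n\ge4(n+s)$. Lemma 3 applies with $M_0=2qQ\le2^sn!$, and Proposition 1 gives
$$\nu(k,q)\le n+5s-1+k(4s+2)\le F(q)+10ks.$$
This inequality holds for every $k$, and $k=1$ gives (11). As $\ell!\ge2^{\ell-1}\ge q$, we have $n\le\ell$ and $s\le8\log_2\ell$. In the present range $k\log_2\ell\le\sqrt{k\ell}$, so the claimed bound follows.

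In the other two ranges the minimum in the theorem is $\sqrt{k\ell}$.

*Case 2: $\ell/(\log_2\ell)^2<k\le\ell$.* Put $Q=32\ell$, $M=2qQ$ and $s=\lceil\frac12\sqrt{\ell/k}\rceil$. Then $\log_2M\le5\ell$ and $2^s\le2\sqrt\ell$. The ruler of Lemma 2 has $m\le\lceil5\ell/s\rceil\le Q/4$ marks. Proposition 1 gives
$$\nu(k,q)\le\lceil5\ell/s\rceil+4\sqrt\ell+3\lceil\log_2(32\ell)\rceil+k(4s+2)=O(\sqrt{k\ell}).$$

*Case 3: $k>\ell$.* Lemma 4 with $Q=2q$ gives $\nu(k,q)\le k+3\ell+2\le k+4\sqrt{k\ell}$. $\square$

**Remark 2.** Theorem 2 determines $\nu(k,q)$ up to an absolute factor:
$$\nu(k,q)=\Theta\bigl(F(q)+k+\sqrt{k\log q}\bigr).$$
It also gives the leading constant at both ends. If $k=o(\log q/(\log\log q)^2)$, then $\nu(k,q)\sim\nu(1,q)$, so all these clusters together cost asymptotically as much as one. The counting bound shows that this fails when $k$ has larger order than $\log q/(\log\log q)^2$. If $k/\log q\to\infty$, then $\nu(k,q)\sim k$, so the opinions of almost all agents can be prescribed freely. Repeating the binary construction of [6] would use about $k\log_2q$ agents.

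To first order, every fraction is as costly as the worst one with the same denominator.

**Theorem 3.** *Let $p/q\in[-1,1]$ be in lowest terms. The smallest admissible unit-weight network with final opinion $p/q$ has $(1+o(1))\ln q/\ln\ln q$ agents as $q\to\infty$, uniformly in $p$. The number of distinct final opinions occurring in such networks with $N$ agents is $N^{(2+o(1))N}$.*

*Proof.* Equations (3) form an integer linear system of order at most $N-2$, which is nonsingular by Lemma 1. The row of a follower with $d\le N-1$ neighbors has Euclidean norm at most $\sqrt{d^2+d}<N$. Cramer's rule and Hadamard's inequality give $q\le N^{N-2}$. Together with (11), this proves the first assertion.

For large $N$, (11) also shows that every fraction in $[-1,1]$ with denominator at most $(N-10\lceil\log_2N\rceil-60)!$ occurs. There are $\Theta(H^2)$ fractions in $[-1,1]$ with denominator at most $H$, and the second assertion follows. $\square$

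## V. Time-varying graphs

We now let the weights in (1) depend on time, under the hypothesis of [1, Theorem 5].

**Assumption 1.** There is a set $\mathcal V^s$ containing agent 1 and split into two nonempty camps. At all times, edges inside a camp are positive and edges between the camps are negative. The time axis is divided into intervals of length at most $T$. Over each interval, the union of the graphs contains a spanning tree and has root set $\mathcal V^s$.

The two camps then converge to $C=\lim_t x_1(t)$ and $-C$. The other agents approach the interval $[-|C|,|C|]$ but need not converge [1]. Since the switching can be aperiodic, one might expect every real number in this interval to occur as a limit. This is not the case.

**Theorem 4.** *Consider system (1) under Assumption 1, with $C\ne0$.*

1. *Suppose that all weights, including the $a_{ii}(t)$, belong to a finite set of rational numbers. If $x_i(t)$ converges for some agent $i$, then $\lim_t x_i(t)/C$ is rational. The other followers need not converge.*
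2. *Every rational number in $[-1,1]$ occurs as such a limit in a periodically switching unit-weight network with five agents.*

*Proof.* (Part 1) Scale so that $C=1$, let $\alpha=\lim_t x_i(t)$, and write (1) as $x(t+1)=P(t)x(t)$. The trajectory is bounded and $P(t)$ takes finitely many values. A diagonal argument gives times $t_j\to\infty$ such that $x(t_j)$ converges and, for each $t\ge0$, the matrix $P(t_j+t)$ equals some $P'(t)$ for all large $j$.

The vectors $z(t)=\lim_jx(t_j+t)$ satisfy $z(t+1)=P'(t)z(t)$. Their entries on $\mathcal V^s$ are $\pm1$, and $z_i(t)=\alpha$ for all $t$. All entries of all $z(t)$ lie in the $\mathbb Q$-linear span $U$ of the entries of $z(0)$.

Suppose that $\alpha$ is irrational. Choose a $\mathbb Q$-linear map $\varphi:U\to\mathbb Q$ with $\varphi(1)=0$ and $\varphi(\alpha)=1$, and apply it entrywise to get $u(t)=\varphi(z(t))$. Since the matrices are rational, $u(t+1)=P'(t)u(t)$. Moreover, $u(t)$ vanishes on $\mathcal V^s$ and $u_i(t)=1$ for all $t$.

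Define $w(0)=|u(0)|$ and $w(t+1)=|P'(t)|w(t)$, with entrywise absolute values. Then $|u(t)|\le w(t)$. Every finite block of the sequence $P'$ occurs in $P$, so the union of any $2T$ consecutive graphs of $P'$ contains a spanning tree. The matrices $|P'(t)|$ are stochastic, have positive diagonals and come from a finite set. Under these conditions $w(t)$ converges to consensus [12].

No edge enters $\mathcal V^s$ from outside, so $w(t)$ stays zero there. The consensus value is therefore zero, which contradicts $w_i(t)\ge1$.

(Part 2) Let agents 1 and 2 always mistrust each other and have no other neighbors. From time 1 on, their opinions are $C$ and $-C$. Use the positions $Y_i(t)=(1-x_i(t)/C)/2$. The targets $0$ and $1$ are attained by copies of the roots, so let $Y\in(0,1)$ be rational.

By partial fractions, $2Y=\beta+\gamma$, where $\beta$ has odd denominator and the denominator of $\gamma$ is a power of 2. Transfer a suitable number $j/5^e$ from one term to the other so that both are close to $Y$. Then $\beta,\gamma\in(0,1)$, and their denominators are coprime to 2 and 3, respectively. Hence, for some $T$, there are digits $b_t\in\{0,1\}$ and $c_t\in\{0,1,2\}$ with
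$$(2^T-1)\beta=\sum_{t=0}^{T-1}b_t2^t,\qquad(3^T-1)\gamma=\sum_{t=0}^{T-1}c_t3^t.$$
Extend the digits periodically.

Each root can contribute either $0$ or $1$, according to the sign of the edge. Give agent 3 one root as its neighbor and agent 4 both, choosing signs so that, for $t\ge1$,
$$Y_3(t+1)=\frac{Y_3(t)+b_t}2,\qquad Y_4(t+1)=\frac{Y_4(t)+c_t}3.$$
The maps over one period are contractions with fixed points $\beta$ and $\gamma$. Thus $Y_3(jT)\to\beta$ and $Y_4(jT)\to\gamma$.

Agent 5 trusts agents 3 and 4 at the times $jT$ and has no neighbors otherwise. It therefore converges to $(\beta+\gamma)/2=Y$. Assumption 1 holds with $\mathcal V^s=\{1,2\}$. $\square$

**Remark 3.** By Part 2, under Assumption 1 there is no gap next to the poles that depends only on the number of agents, once there are at least five. This remains true for convergent opinions and unit weights.

## VI. Illustrative examples

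Take $n=5$ and $s=3$ in the construction of Lemma 3. Then
$$(g_0,\dots,g_5)=(5779,1541,321,55,8,1).$$
By (10), the digits $(4,0,1,1,5)$ give $M=46232-6232=40000$. The marks are at
$$1,\ 2,\ 4,\ 8,\ 28,\ 132,\ 755,\ 5116.$$
This network has 13 agents, and its first mark has final opinion exactly $0.99995$. The binary ruler of the same length has 18 agents. Since $D_8(1)=7011<20000$, Theorem 1 shows that at least nine are necessary.

For a switching example, take $Y=5/12$, $\beta=1/3$, $\gamma=1/2$ and $T=2$ in the proof of Theorem 4. Agent 3 trusts agent 2 at even times and agent 1 at odd times. Agent 4 always trusts both roots. Asymptotically, agent 3 alternates between $C/3$ and $-C/3$, agent 4 is neutral, and agent 5 holds the opinion $C/6$.

## VII. Conclusion

For fixed graphs with bounded weight ratios, the interval of [1] can be narrowed by an exactly computable gap next to each pole. For unit weights, that gap determines the worst-case size needed for one prescribed opinion up to an additive $O(\log\log q)$. Together with a counting bound, it determines the order of the size needed for any number of clusters. Under switching as in Theorem 4, the gap disappears while limits remain rational.

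Two refinements remain open. We do not know whether $\nu(1,q)=F(q)+O(1)$. We also have not determined the leading constant of $\nu(k,q)$ when $k$ lies between $\log q/(\log\log q)^2$ and $\log q$.

## Appendix

*Proof of Lemma 5.* Put $R_0=R_{-1}=0$, represented by agent 1 and its copy. The positions $R_{-1},\dots,R_{m+1}$ then belong to distinct agents. Let $B=2^s$, $W_l=R_1+\dots+R_l$ with $W_0=0$, and $h_l=\lceil l/2\rceil$. Since $h_{m+1}\le m$,
$$2Bh_{m+1}Y\le BM/2\le(B-1)W_{m+1}.$$
Let $l\ge1$ be least with $2Bh_lY\le(B-1)W_l$, and write $h=h_l$. By minimality and because $h_l$ is nondecreasing, the integer
$$E=2BhY-(B-1)W_{l-1}$$
lies in $[0,(B-1)R_l]$.

Every integer in this interval has the form $\sum_{j=1}^le_j(R_j-R_{j-1})$ with digits $0\le e_j\le B-1$. This is clear for $l=1$. For the induction step, $R_l-R_{l-1}\le(B-1)R_{l-1}$, so successive translates of $[0,(B-1)R_{l-1}]$ by $R_l-R_{l-1}$ leave no gaps.

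Choose such digits for $E$, put $e_0=0$, and expand $e_j=\sum_{r=0}^{s-1}2^re_{jr}$ in binary. Let $J=\{l-2h+1,\dots,l\}$, which is either $\{1,\dots,l\}$ or $\{0,\dots,l\}$. Then
$$2BhY=\sum_{j\in J}\bigl(e_jR_j+(B-1-e_j)R_{j-1}\bigr)=\sum_{r=0}^{s-1}2^r\sum_{j\in J}R_{j-1+e_{jr}}.\tag{12}$$

For each $r$, append three followers. The first trusts the agents representing $R_{j-1+e_{jr}}$ for the $h$ even indices $j\in J$. The second does the same for the $h$ odd indices. Each has $h$ distinct neighbors, because the pairs $\{j-1,j\}$ are disjoint for $j$ of one parity. The third follower, $v_r$, trusts the first two and has position
$$V_r=\frac1{2h}\sum_{j\in J}R_{j-1+e_{jr}}.$$

Finally, let $w_0$ be agent 1. For $r=0,\dots,s-1$, append a follower $w_{r+1}$ that trusts $w_r$ and $v_r$. The position of $w_s$ is $\sum_r2^{r-s}V_r$, which equals $Y$ by (12). In total, $4s$ followers have been appended. $\square$

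## References

[1] W. Xia, M. Cao and K. H. Johansson, "Structural balance and opinion separation in trust–mistrust social networks," *IEEE Trans. Control Netw. Syst.*, vol. 3, no. 1, 2016. Theorem numbers refer to the corrected version, arXiv:1605.08180.

[2] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] D. Meng, M. Du and Y. Jia, "Interval bipartite consensus of networked agents associated with signed digraphs," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] J. Liu, X. Chen, T. Başar and M. A. Belabbas, "Exponential convergence of the discrete-time Altafini model," arXiv:1512.07150.

[5] A. V. Proskurnikov, A. Matveev and M. Cao, "Opinion dynamics in social networks with hostile camps: Consensus vs. polarization," arXiv:1508.05034.

[6] H. Zhou, H.-L. Chen and J. Bruck, "Synthesis of stochastic flow networks," *IEEE Trans. Comput.*, vol. 63, 2014.

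[7] D. E. Knuth and A. C. Yao, "The complexity of nonuniform random number generation," in *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 1976.

[8] S. H. Chan, A. Kontorovich and I. Pak, "Effective resistance in planar graphs and continued fractions," preprint, 2025.

[9] S. Aksoy, F. Chung and X. Peng, "Extreme values of the stationary distribution of random walks on directed graphs," *Adv. Appl. Math.*, vol. 81, 2016.

[10] A. C. Yao, "On the evaluation of powers," *SIAM J. Comput.*, vol. 5, 1976.

[11] N. Pippenger, "On the evaluation of powers and monomials," *SIAM J. Comput.*, vol. 9, 1980.

[12] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.
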